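# A UNIVERSAL LINEAR GAIN FOR SWITCHING OBSERVERS OF OBSERVABLE ANALYTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the gain of a nonlinear observer need not depend on the system being observed. For given state and output dimensions, we construct one switching sequence of first-order linear time-varying filters with the following property. If the filters correct copies of any observable, real analytic, autonomous system on $\mathbb R^n$, then the estimation error tends to zero along every bounded solution, at a rate prescribed in advance. When the output consists of at least two state coordinates, the filters can be replaced by matrix gains that depend on time only. We also obtain common gains for countable unions of compact families of smooth time-varying systems whose states are determined by the output derivatives. Under additional assumptions, switching can be avoided.

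**Mathematics Subject Classifications.** 93B07, 93B53, 93C10

## I. INTRODUCTION

A Luenberger observer is a copy of the system, corrected linearly by the output error. For nonlinear systems, the choice of this correction is the central part of the observer design problem. High-gain observers [9],[10] use special coordinates. The observers of [2] use a linear filter, followed by the inversion of a map that depends on the system. Designs in the original coordinates rely on a suitable Riemannian metric [15] or on the extension of an immersion to a diffeomorphism [3].

Boskos and Tsinias [5] keep the Luenberger structure and achieve global estimation by switching among observers with time-varying gains; see also [6],[16]. Their gains come from a quadratic Lyapunov inequality, which they verify for triangular and certain composite systems. These gains depend on the system and on its output, in general also on future values of the output. This raises two questions. For which systems does a linear correction suffice? And what must be known about the system and its output in order to choose it?

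We consider systems of the form

$$\dot x=f(t,x),\qquad y=h(t,x),\qquad (t,x)\in\mathbb R_{\ge0}\times\mathbb R^n,\ y\in\mathbb R^k \tag{1.1}$$

and observers consisting of a copy of (1.1) and a scalar linear filter:

$$\dot z=f(t,z)+\gamma(t)v,\qquad \dot v=-\alpha(t)v+\beta'(t)\big(y-h(t,z)\big),\qquad z\in\mathbb R^n,\ v\in\mathbb R. \tag{1.2}$$

Our main result (Theorem 3.1) answers both questions for bounded solutions of analytic autonomous systems. Observability suffices, and *only the dimensions $n$ and $k$ need to be known*. One switching sequence of coefficients $(\alpha,\beta,\gamma)$ works for all such systems. The model enters only through the evaluations of $f$ and $h$ in (1.2). No change of coordinates, Lyapunov inequality, rank condition or bound on the state has to be supplied. To our knowledge, the existence of a gain with this property is new.

Several ideas come from earlier work. The overlapping switching scheme and the cut-off are those of [5]. Universal stabilizers of linear plants, based on a nonlinear adaptive search, go back to Mårtensson [12], and periodic linear compensators for finite sets of linear plants were studied in [11]. Lie brackets are used to control ensembles in [1] and to produce gradient flows in [7]. In our problem, the available brackets cannot distinguish two output error functions that differ by a translation and a dilation. The main point of the proof is that this ambiguity does not affect the direction in which the estimate should move.

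Section II shows that a compact family of systems can be synchronized with its copies, to any accuracy and in arbitrarily short time, by a common gain. Section III contains the universal observer and a result for smooth time-varying systems. Section IV gives observers without switching, and shows that the state $v$ cannot be removed in general. In Section V we remove it when the output consists of at least two state coordinates.

All results are existence statements for exact models and measurements. The gains may be very large, and we give no estimate of their size. We also require more smoothness than [5].

*Notations and Definitions*

We write $x'$ for the transpose, $|x|$ for the Euclidean norm, and $B_r$ for the closed ball of radius $r$ about zero. The derivative in the direction $a\in\mathbb R^n$ is $\partial_a$, and $\partial_i$ is the $i$-th partial derivative. Smooth means $C^\infty$. We set

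$$h^{(0)}:=h,\qquad h^{(j+1)}:=\partial_th^{(j)}+(D_xh^{(j)})f,$$

so that $h^{(j)}(t,x(t))=y^{(j)}(t)$ along solutions. A smooth system is *analytic in the state* if $f$, $h$ and all their time derivatives are real analytic in $x$ for each $t$. A map depending on a parameter $p$ is *regular* if it is smooth in the other variables and all its derivatives are jointly continuous in these variables and $p$. A *gain* is a smooth map $t\mapsto(\alpha,\beta,\gamma)(t)\in\mathbb R\times\mathbb R^k\times\mathbb R^n$. The error is $e:=z-x$.

**Definition 1.1.** *An analytic autonomous system is observable if distinct initial states produce different outputs; equivalently, if the functions $h^{(j)}$, $j\ge0$, separate the points of $\mathbb R^n$.*

Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals one on $B_1$ and zero outside $B_2$.

**Definition 1.2.** *A schedule is a sequence of gains $(\alpha_m,\beta_m,\gamma_m)$ on $[m-1,m+1]$ and radii $r_m>0$, $m\ge1$. The associated switching observer is*

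$$\begin{aligned}\dot z_m&=\chi(z_m/r_m)\,\big[f(t,z_m)+\gamma_m(t)v_m\big],& z_m(m-1)&=0,\\ \dot v_m&=-\alpha_m(t)v_m+\beta_m'(t)\big(y-h(t,z_m)\big),& v_m(m-1)&=0,\end{aligned}\tag{1.3}$$

*with estimate $Z(t):=z_m(t)$ for $t\in[m,m+1)$.*

The solutions of (1.3) exist on $[m-1,m+1]$ for every continuous $y$. The observer is causal, and two copies suffice to run it.

**Definition 1.3.** *A compact family is a collection $(f_p,h_p,x_p)$ indexed by a compact metric space, where $f_p,h_p$ are regular on $\mathbb R_{\ge0}\times\mathbb R^n$ and $x_p(\cdot)$ is a solution on $\mathbb R_{\ge0}$, continuous in $(p,t)$. The family is distinguishable if, for all $p$, $t$ and $z$,*

$$h_p^{(j)}(t,z)=h_p^{(j)}(t,x_p(t))\ \ \forall j\ge0\quad\Longrightarrow\quad z=x_p(t).$$

## II. THE GENERAL CASE

In this section we work near $t=0$. Let $\Lambda$ be a compact metric space, and let $\xi_p\in\mathbb R^n$ and $\rho_p>0$ depend continuously on $p\in\Lambda$. Let $\Omega\subset\Lambda\times\mathbb R^n$ be an open set containing all $(p,z)$ with $|z-\xi_p|\le2\rho_p$. Let $f_p,h_p$ be regular for $(p,z)\in\Omega$ and small $t\ge0$, and let $x_p(\cdot)$ be the solution starting at $\xi_p$. Define

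$$R_j(p,e):=h_p^{(j)}(0,\xi_p)-h_p^{(j)}(0,\xi_p+e),\qquad \mathcal K:=\{(p,e):|e|\le\rho_p\}.$$

We make the following hypotheses.

**A1** *If $|e|\le2\rho_p$ and $R_j(p,e)=0$ for all $j$, then $e=0$.*

**A2** *Either (a) all the systems are analytic in the state, or (b) $\Omega=\Lambda\times\mathbb R^n$.*

If both alternatives hold, we use (a). For exponential estimates we strengthen A1 as follows.

**A1'** *There exist $N$ and $c>0$ such that $\sum_{j\le N}|R_j(p,e)|^2\ge c|e|^2$ whenever $|e|\le2\rho_p$.*

A component of some $R_j$ is called a *residual*. In case (a), the *generators* are the residuals. In case (b), they are the residuals together with the functions

$$H_{u,\bar u,b}(p,e):=\bar u\big(p,e+b\,u(p,e)\big)\big(1+\partial_bu(p,e)\big), \tag{2.1}$$

where $u,\bar u$ are residuals and $b\in\mathbb R^n$. All generators vanish at $e=0$. Derivatives are taken with respect to $e$, and we often omit $p$.

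A product $\prod_i\partial^{\kappa_i}g_i$ of derivatives of generators is a *monomial* of weight $\sum_i(1-|\kappa_i|)$. Let $\mathcal P_w$ be the linear span of the monomials of weight $w$. Then $\mathcal P_0$, in which we include the constants, is an algebra.

Let $\mathcal L$ be the real Lie algebra of $p$-dependent vector fields in the variables $(e,v)$ generated by

$$v\,\partial_a\quad(a\in\mathbb R^n),\qquad g\,\partial_v\quad(g\text{ a generator}). \tag{2.2}$$

All linear combinations have coefficients independent of $p$. Let $\mathcal W$ be the linear space of maps $W(p,e)\in\mathbb R^n$ such that some field in $\mathcal L$ equals $(W,0)$ at $v=0$. Our first result shows that $\mathcal W$ is large.

**Proposition 2.1.** *For all generators $g,\bar g$, all $a\in\mathbb R^n$, $d\ge2$ and $A\in\mathcal P_0$,*

$$(g\,\partial_a\bar g)\,a\in\mathcal W,\qquad (A\,g^d\,\partial_a^d\bar g)\,a\in\mathcal W. \tag{2.3}$$

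**Proof.** Let $\mathcal F$ be the linear space of functions $F(p,e)$ with $F\partial_v\in\mathcal L$. It contains the generators. Fix $a$ and put

$$X_d(\phi):=(d+1)v^d\phi\,\partial_a-v^{d+1}(\partial_a\phi)\,\partial_v\quad(d\ge0),\qquad X_{-1}(\phi):=-(\partial_a\phi)\,\partial_v.$$

Direct computation gives, for $d\ge0$,

$$[F\partial_v,v\partial_a]=X_0(F),\quad [v\partial_a,X_d(\phi)]=X_{d+1}(\partial_a\phi),\quad [F\partial_v,X_d(\phi)]=(d+1)X_{d-1}(F\phi). \tag{2.4}$$

The first and third identities show that

$$F,G\in\mathcal F\ \Longrightarrow\ \partial_a(FG)\in\mathcal F. \tag{2.5}$$

Starting from $X_0(G)$ and applying the second and then the third identity $d$ times each, we obtain $X_0(F_1\cdots F_d\,\partial_a^dG)\in\mathcal L$. Hence

$$(F_1\cdots F_d\,\partial_a^dG)\,a\in\mathcal W\qquad\text{for all }F_1,\dots,F_d,G\in\mathcal F. \tag{2.6}$$

The case $d=1$ is the first assertion. For the second we use the following consequence of (2.5), proved in the Appendix.

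**Fact I:** *Every element of $\mathcal P_2$ is a finite sum of products $FG$ with $F,G\in\mathcal F$.*

Since $Ag^d=(Ag^2)g^{d-2}$ and $Ag^2\in\mathcal P_2$, the second assertion follows from (2.6). ∎

We next find one element of $\mathcal W$ that decreases the error for the whole family.

**Proposition 2.2.** *Assume A1 and A2. For every $\theta>0$ there exists $W\in\mathcal W$ such that*

$$e'W(p,e)<0\qquad\text{whenever }\theta\le|e|\le\rho_p. \tag{2.7}$$

*If A1' holds, $W$ can be chosen so that $e'W\le-c_1|e|^2$ on $\mathcal K$ for some $c_1>0$.*

**Proof.** Let $\mathcal K_\theta:=\{(p,e)\in\mathcal K:|e|\ge\theta\}$. By A1 and compactness, there is $N$ such that $Q:=\sum_{j\le N}|R_j|^2$ is positive on $\mathcal K_\theta$. By (2.3),

$$W_0:=-\tfrac12\nabla Q\in\mathcal W.$$

Consider a point $q=(p,e)\in\mathcal K_\theta$. We distinguish two cases.

**Case I:** *All derivatives of order at least two of all generators vanish at $q$.*

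We show that every residual $\bar u(p,\cdot)$ is affine on $B_{2\rho_p}$. Under A2(a) this follows from analyticity. Under A2(b), choose a residual $u$ with $u(q)\ne0$. The Hessian of (2.1) at $q$ equals

$$\big(1+\partial_bu(q)\big)\,J'\,\nabla^2\bar u\big(p,e+b\,u(q)\big)\,J,\qquad J:=I+b\,\nabla u(q)',$$

and $\det J=1+\partial_bu(q)$. This determinant is nonzero for a dense set of $b$, so $\nabla^2\bar u(p,\cdot)$ vanishes identically.

Since residuals vanish at zero, they are linear on $B_{2\rho_p}$. Therefore $e'W_0(q)=-Q(q)<0$.

**Case II:** *Some generator $\bar g$ has a nonzero derivative of order $d\ge2$ at $q$.*

Choose a residual $u$ with $u(q)\ne0$, and a vector $a$ with $\partial_a^d\bar g(q)\ne0$ and $e'a\ne0$. Define

$$W_q:=\pm\,(u^d\,\partial_a^d\bar g)\,a,$$

with the sign chosen so that $e'W_q(q)<0$.

**Claim:** *If $\tilde q=(\tilde p,\tilde e)\in\mathcal K$ satisfies $A(\tilde q)=A(q)$ for all $A\in\mathcal P_0$, then $\tilde e'W_q(\tilde q)<0$.*

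The function $u^{d-1}\partial_a^d\bar g$ belongs to $\mathcal P_0$ and is nonzero at $q$. Hence $s:=u(\tilde q)/u(q)\ne0$; in particular $\tilde e\ne0$. For every generator $g$ and every multi-index $\kappa$ we have

$$\partial^\kappa g(\tilde q)=s^{1-|\kappa|}\,\partial^\kappa g(q). \tag{2.8}$$

For $|\kappa|\ge1$ this follows by evaluating $u^{|\kappa|-1}\partial^\kappa g\in\mathcal P_0$ at both points. For $\kappa=0$ it then follows by evaluating $g\,u^{d-2}\partial_a^d\bar g\in\mathcal P_0$. In particular, $W_q(\tilde q)=sW_q(q)$.

We next show that, for all $j$,

$$R_j(\tilde p,\tilde e+sw)=s\,R_j(p,e+w)\qquad\text{whenever }|w|\le\min\{|e|,|\tilde e|/|s|\}. \tag{2.9}$$

For these $w$ we have $|e+w|\le2\rho_p$ and $|\tilde e+sw|\le2\rho_{\tilde p}$. Under A2(a), both sides are analytic near this ball, and by (2.8) they have the same Taylor series at $w=0$. Under A2(b), apply (2.8) with $\kappa=0$ to $H_{u,\bar u,b}$. Since $\partial_bu(\tilde q)=\partial_bu(q)$, we get

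$$\bar u\big(\tilde p,\tilde e+s\,u(q)b\big)=s\,\bar u\big(p,e+u(q)b\big)$$

whenever $1+\partial_bu(q)\ne0$. By continuity this holds for all $b$, which proves (2.9).

If $|e|\le|\tilde e|/|s|$, take $w=-e$ in (2.9). The right side vanishes for all $j$, and A1 gives $\tilde e=se$. Otherwise take $w=-\tilde e/s$. Then the left side vanishes, and A1 again gives $\tilde e=se$. Consequently

$$\tilde e'W_q(\tilde q)=s^2\,e'W_q(q)<0,$$

and the Claim is established.

By the Claim, $\mathcal P_0$ separates $q$ from each point of the compact set

$$C_q:=\{(\tilde p,\tilde e)\in\mathcal K:\tilde e'W_q(\tilde p,\tilde e)\ge0\}.$$

Hence there are a finite sum $E_q=\sum_i(A_i-A_i(q))^2\in\mathcal P_0$ and a constant $b_q>0$ such that $E_q\ge b_q$ on $C_q$. Put $\phi_q:=\max\{0,b_q-E_q\}$. Then the function $\phi_q\,e'W_q$ is nonpositive on $\mathcal K$ and negative near $q$.

We now combine the two cases. By Case I, every point of the compact set $\{e'W_0\ge0\}\cap\mathcal K_\theta$ falls under Case II. Thus there is a finite sum $W_1:=\sum_q\phi_qW_q$ such that $e'W_1\le0$ on $\mathcal K$ and $e'W_1<0$ on that set. The relatively open sets

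$$\{e'(W_0+\lambda W_1)<0\}\cap\mathcal K_\theta$$

increase with $\lambda>0$ and cover $\mathcal K_\theta$. So one of them equals $\mathcal K_\theta$; fix that $\lambda$.

By the Weierstrass theorem, each $\phi_q$ is a uniform limit on $\mathcal K$ of polynomials in $E_q$, which belong to $\mathcal P_0$. Replace each $\phi_q$ in $W_0+\lambda W_1$ by a sufficiently close polynomial. The resulting map $W$ satisfies (2.7), and $W\in\mathcal W$ by (2.3).

Finally, assume A1' and take $N$ from that hypothesis. Then $e'W_0=-Q+O(|e|^3)$, so for small $\theta$ we have $e'W_0\le-\frac c2|e|^2$ on $\mathcal K\setminus\mathcal K_\theta$. With this $\theta$, the function $e'(W_0+\lambda W_1)$ is bounded above on $\mathcal K$ by a negative multiple of $|e|^2$. Since $W_q=O(|e|)$, this property survives a sufficiently close approximation of the $\phi_q$. ∎

To pass from vector fields to gains, we introduce the *elementary maps*

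$$T_a(e,v):=(e+av,\,v),\qquad D_c(e,v):=(e,\,cv),\qquad S_u(e,v):=(e,\,v+u(p,e)),$$

where $a\in\mathbb R^n$, $c\ge0$, and $u$ is a real multiple of a residual. A *word* is a finite composition of elementary maps, the same for all $p$. We write $\|(e,v)\|:=|e|+|v|$.

**Proposition 2.3.** *Assume A2. Let $\omega$ be a word and $\mathcal C$ a compact set of initial data $(p,e_0,v_0)$. Let $e_0,e_1,\dots,e_L$ be the successive $e$-components produced by the word. In case (a), assume that $|e_i|\le\frac32\rho_p$ on $\mathcal C$. Then there is $C>0$ such that, for every small $\delta>0$, some gain supported in $(0,\delta)$ has the following property. For all initial data in $\mathcal C$, the solution of (1.2) exists on $[0,\delta]$ and*

$$\|(e(\delta),v(\delta))-\omega(e_0,v_0)\|\le C\delta\|(e_0,v_0)\|,\qquad \max_{[0,\delta]}|e(t)|\le\max_i|e_i|+C\delta\|(e_0,v_0)\|.$$

**Proof.** Divide $[0,\delta]$ into $L$ equal intervals, one for each elementary map. On a given interval, let $\psi\ge0$ be smooth, of integral one, and supported in the interior. Let $(\bar e,\bar v)$ be the state at the left endpoint.

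We work in the region $|e|\le2\rho_p$ in case (a), and in a fixed large ball in case (b). There the term $f_p(t,x_p+e)-f_p(t,x_p)$ in $\dot e$ is $O(|e|)$, uniformly in $\delta$. Components of the gain not mentioned below are zero.

- For $T_a$, take $\gamma=\psi a$. Then $v$ is constant, and $e(t)=\bar e+a\bar v\int^t\psi+O(\delta)\|(\bar e,\bar v)\|$.
- For $D_c$, take $\alpha=-\psi\log\max\{c,\delta\}$. Then $v$ is multiplied by $\max\{c,\delta\}$, and $e(t)=\bar e+O(\delta)|\bar e|$.
- For $S_u$ with $u=\mu'R_j$, $\mu\in\mathbb R^k$, take $\beta=(-1)^j\psi^{(j)}\mu$. Again $e(t)=\bar e+O(\delta)|\bar e|$. Both $x_p$ and $z$ solve the uncorrected system on this interval. Integration by parts therefore shows that the increment of $v$ is
$$\int\psi(t)\,\mu'\big[h_p^{(j)}(t,x_p(t))-h_p^{(j)}(t,x_p(t)+e(t))\big]dt=u(p,\bar e)+O(\delta)|\bar e|.$$
The last equality holds because the bracket is a regular function of $(t,e)$ that vanishes at $e=0$.

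Elementary maps are Lipschitz on compact sets and fix the origin. Both estimates thus follow by induction over the $L$ intervals. They also show that, for small $\delta$, the solution stays in the region considered. ∎

The following is the main result of this section.

**Proposition 2.4.** *Assume A1 and A2, and let $\eta,V,\delta_0>0$. There exist $\delta\in(0,\delta_0)$ and a gain supported in $(0,\delta)$, both independent of $p$, such that every solution of (1.2) with $|e(0)|\le\rho_p$ and $|v(0)|\le V$ exists on $[0,\delta]$ and satisfies:*

(i) *$|e(\delta)|+|v(\delta)|\le\eta$;*

(ii) *in case A2(a), $|e(t)|\le|e(0)|+\eta$ on $[0,\delta]$.*

*If A1' holds, the gain can be chosen so that (i) and (ii) hold with $\eta\|(e(0),v(0))\|$ in place of $\eta$.*

**Proof.** Put $\theta:=\min\{\eta/4,\frac12\min_p\rho_p\}$. Take $W$ from Proposition 2.2, and let $Y\in\mathcal L$ equal $(W,0)$ at $v=0$.

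We use the classical commutator formula [13]: for an iterated Lie bracket $X$ of length $l$, the corresponding iterated commutator of the time-$s$ flows equals $\mathrm{id}+s^lX+O(s^{l+1})$. For the fields (2.2), the remainder is $s^{l+1}$ times a regular map that vanishes at $(e,v)=0$, because all the flows fix that point.

Write $Y$ as a sum of iterated brackets, absorbing scalar factors into the fields. Compose the corresponding commutators, with $s=\tau^{1/l}$ for a bracket of length $l$. We obtain $\nu\in(0,1]$ and a composition $\Gamma_\tau$ of a fixed number of flows, with times $O(\tau^\nu)$, such that on compact sets

$$\Gamma_\tau=\mathrm{id}+\tau Y+O(\tau^{1+\nu})\|(e,v)\|.$$

Hence the *cycle* $D_0\circ\Gamma_\tau$ sends $(e,0)$ to a point $(e^+,0)$ with

$$|e^+|^2=|e|^2+2\tau\,e'W(p,e)+O(\tau^{1+\nu})|e|^2, \tag{2.10}$$

uniformly on $\mathcal K$. Within a cycle, $e$ moves by at most $O(\tau^\nu)|e|$.

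Fix $\tau$ so small that these movements are at most $\min\{\eta/4,\rho_p/2\}$ and, for some $c_2>0$,

$$|e^+|^2\le|e|^2-c_2\ \text{ if }\theta\le|e|\le\rho_p,\qquad |e^+|\le2\theta\ \text{ if }|e|\le\theta.$$

Apply $D_0$ and then repeat the cycle. At the ends of cycles, $|e|$ never exceeds $\max\{|e(0)|,2\theta\}\le\rho_p$. After a number of cycles independent of $p$ and of the initial data, $|e|\le2\theta\le\eta/2$.

In case (a), this composition is a word. Proposition 2.3, with $\delta$ small, yields (i) and (ii).

In case (b), the composition also contains maps $(e,v)\mapsto(e,v+cH_{u,\bar u,b})$. We replace each of them by the word

$$D_{1/\sigma}\circ S_{-u}\circ T_{-b}\circ S_{\sigma c\bar u}\circ T_b\circ S_u\circ D_\sigma,\qquad\sigma>0.$$

With $\hat e:=e+b(u(e)+\sigma v)$, this word sends $(e,v)$ to

$$\Big(e-\sigma c\,\bar u(\hat e)\,b,\ \ v+c\,\bar u(\hat e)+\frac{u(e)-u(e-\sigma c\,\bar u(\hat e)\,b)}{\sigma}\Big).$$

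This map fixes the origin and extends regularly to $\sigma=0$, where it equals $(e,v+cH_{u,\bar u,b})$. The replacement therefore causes an error $O(\sigma)\|(e,v)\|$ on compact sets. Choosing first $\sigma$ and then $\delta$ small gives (i).

Under A1', (2.10) gives $|e^+|^2\le(1-c_1\tau)|e|^2$ on all of $\mathcal K$ for small $\tau$. All the other errors above are bounded by arbitrarily small multiples of $\|(e(0),v(0))\|$. The last assertion follows. ∎

## III. THE UNIVERSAL SWITCHING OBSERVER

We can now state our main result.

**Theorem 3.1.** *Let $n,k\ge1$ and let $\varepsilon:\mathbb R_{\ge0}\to\mathbb R_{>0}$ be continuous. There exists a schedule, depending only on $n$, $k$ and $\varepsilon$, with the following property. For every observable real analytic system*

$$\dot x=f(x),\qquad y=h(x),\qquad x\in\mathbb R^n,\ y\in\mathbb R^k,$$

*and every bounded solution $x:\mathbb R_{\ge0}\to\mathbb R^n$, the switching observer (1.3) satisfies*

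$$|Z(t)-x(t)|\le\varepsilon(t)\qquad\text{for all sufficiently large }t. \tag{3.1}$$

**Proof.** We first cover all systems by countably many compact sets. For integers $r,l\ge1$, let $U_{r,l}$ be the open $1/l$-neighborhood of $B_{4r}$ in $\mathbb C^n$. Let $\Lambda_{r,l}$ be the set of triples $(f,h,\xi)$ such that:

- $f$ and $h$ are holomorphic on $U_{r,l}$, real at real points, and bounded in norm by $l$;
- $\xi\in B_r$;
- for all $x,z\in B_{4r}$,
$$\sum_{j\le l}|h^{(j)}(x)-h^{(j)}(z)|^2\ge\frac1l\Big(\frac{|x-z|}{8r}\Big)^l. \tag{3.2}$$

By Montel's theorem, $\Lambda_{r,l}$ is compact and metrizable in the topology of locally uniform convergence. By the Cauchy estimates, $f$ and $h$ are regular with respect to this parameter.

**Claim:** *For every observable analytic system and every $r$, there is $l$ such that $(f,h,\xi)\in\Lambda_{r,l}$ for all $\xi\in B_r$.*

The maps $f,h$ extend holomorphically to a complex neighborhood of $B_{4r}$, and all the $h^{(j)}$ are holomorphic there. A decreasing sequence of complex analytic subsets of an open set is eventually constant on each compact subset [14]. Observability therefore gives $N$ such that

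$$\Phi(x,z):=\sum_{j\le N}|h^{(j)}(x)-h^{(j)}(z)|^2$$

vanishes in $B_{4r}\times B_{4r}$ only on the diagonal.

We apply the Łojasiewicz inequality [4, Theorem 6.4]: if $\Phi,\Psi$ are analytic near a compact semialgebraic set and $\Psi$ vanishes at the zeros of $\Phi$ in that set, then $|\Phi|\ge c|\Psi|^\vartheta$ on it for some $c,\vartheta>0$. Taking $\Psi=|x-z|^2$ yields (3.2) for all large $l$. This proves the Claim.

We now define stage $m$ of the schedule. Let $\Lambda$ be the disjoint union of the sets $\Lambda_{r,l}$ with $r,l\le m$; if it is empty, use the zero gain. On $\Lambda_{r,l}$, take $\xi_p=\xi$ and $\rho_p=r$, and let the state domain be the interior of $B_{4r}$. Then A2(a) holds, and (3.2) gives A1.

Let $L_m$ be a common Lipschitz constant of the maps $f$ on their respective balls $B_{4r}$. Apply Proposition 2.4 with $V=\delta_0=1$ and

$$\eta:=\exp(-2L_m)\,\min\Big\{1,\ \min_{[m,m+1]}\varepsilon\Big\}.$$

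Shift the resulting gain to $[m-1,m-1+\delta]$, extend it by zero to $[m-1,m+1]$, and set $r_m:=3m$. This construction uses only $n$, $k$ and $\varepsilon$.

Consider any observable analytic system and any solution contained in some $B_r$. Take $l$ from the Claim, and let $m\ge\max\{r,l\}$. Then $(f,h,x(m-1))\in\Lambda_{r,l}$, and the initial error of stage $m$ is at most $r$.

By Proposition 2.4(ii), the solution computed without the cut-off satisfies $|z_m|\le2r+1\le r_m$ up to time $m-1+\delta$. At that time its error is at most $\eta$. Afterwards the gain is zero, and Gronwall's inequality gives

$$|z_m(t)-x(t)|\le\eta\exp(2L_m)\le1,\qquad t\in[m-1+\delta,\,m+1].$$

Hence the cut-off is never active, and (3.1) holds on $[m,m+1)$. ∎

**Remark 3.1.** Observability cannot be weakened in this statement. Take $\varepsilon(t)=\exp(-t^2)$. Two bounded solutions with the same output generate the same $Z$. If both satisfy (3.1), their distance decays faster than any exponential, and Gronwall's inequality in reverse time shows that they coincide. Thus, for an analytic autonomous system all of whose solutions are bounded, this one observer satisfies (3.1) along all solutions if and only if the system is observable.

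If the systems range over a prescribed countable union of compact families, we may drop analyticity, time invariance and boundedness.

**Proposition 3.1.** *Let countably many distinguishable compact families and a continuous $\varepsilon>0$ be given. There is one schedule for which (3.1) holds for every member of every family.*

**Proof.** At stage $m$, let $\Lambda$ be the disjoint union of the first $m$ families, with the time origin shifted to $m-1$. Put $\xi_p:=x_p(m-1)$ and $\rho_p:=1+\max_\Lambda|\xi_p|$. Then A1 and A2(b) hold.

By continuous dependence and compactness, there is $\eta>0$ with the following property. An uncorrected solution that is within $\eta$ of $x_p$ at some time in $[m-1,m]$ exists from that time until $m+1$, and stays within $\min_{[m,m+1]}\varepsilon$ of $x_p$.

Use the gain of Proposition 2.4 with this $\eta$ and $\delta_0=1$, extended by zero. The resulting solutions from $(z,v)=(0,0)$ depend continuously on $p\in\Lambda$, so they are uniformly bounded on $[m-1,m+1]$. Choose $r_m$ larger than this bound. Then (3.1) holds on $[m,m+1)$ for the first $m$ families. ∎

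**Example 3.1.** Consider the triangular systems of [5]:

$$\dot x_i=f_i(t,x_1,\dots,x_i)+a_i(t,x_1)x_{i+1}\ \ (i<n),\qquad \dot x_n=f_n(t,x),\qquad y=x_1.$$

Assume that the data are smooth and that the initial state, at $t=0$, lies in a countable union $M$ of compact sets. Assume also that solutions from $M$ exist for all $t\ge0$, and that along them the functions $a_i(t,y(t))$ have only zeros of finite order. For data analytic in $(t,x)$, this last condition is equivalent to the hypothesis of [5, Proposition 4.1] that $a_i(t,y(t))\ne0$ almost everywhere.

Suppose that another solution has the same output derivatives at some time, and let $e$ be the difference of the two solutions. Then $e_1$ vanishes to infinite order at that time. If $e_1,\dots,e_i$ do, the $i$-th equation shows that $a_i(t,y(t))e_{i+1}$ does, and hence so does $e_{i+1}$. Thus $e=0$, and Proposition 3.1 applies. The resulting gains use no past, present or future values of the coefficients $a_i(t,y(t))$.

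## IV. OBSERVERS WITHOUT SWITCHING

For systems analytic in the state, Proposition 2.4(ii) allows the correction to be repeated without restarting the observer.

**Proposition 4.1.** *Let $\varepsilon>0$ be continuous, and consider distinguishable compact families that are analytic in the state.*

(i) *For one such family and any $\rho,\eta,\delta>0$, there is a gain on $\mathbb R_{\ge0}$ such that every solution of (1.2) with $|e(0)|,|v(0)|\le\rho$ exists for all $t\ge0$ and satisfies*

$$|e(t)|\le|e(0)|+\eta\quad(t\ge0),\qquad |e(t)|\le\varepsilon(t)\quad(t\ge\delta).$$

(ii) *Let countably many such families be given. Suppose that each member satisfies $|f_p(t,z)|+|h_p(t,z)|\le C_p(t)(1+|z|)$ with $C_p$ continuous. Then there is one gain such that, for every member and every $(z(0),v(0))$, we have $|e(t)|\le\varepsilon(t)$ for all sufficiently large $t$.*

**Proof.** In (ii), set $\eta=\delta=1$. For $m\ge0$ we define a compact set $\mathcal C_m$ of members and initial data. In (i), it is the set in the statement. In (ii), it consists of the first $m+1$ families, with $|e(0)|,|v(0)|\le m$. Put

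$$\varepsilon_m:=\tfrac12\min\Big\{\eta,\ \min_{[0,m+2]}\varepsilon\Big\}.$$

Suppose that the gain is defined on $[0,m]$. The solutions from $\mathcal C_m$ exist on this interval: in (i) by the preceding steps, and in (ii) by linear growth. By compactness, their states at time $m$ are bounded.

Choose $\eta_m\le\varepsilon_m$ so that an uncorrected solution that is within $\eta_m$ of $x_p$ at a time in $[m,m+1]$ stays within $\varepsilon_m$ of it until $m+1$. Apply Proposition 2.4 at time $m$, with accuracy $\eta_m$, duration $\delta_m<\min\{1,\delta\}$, and $\rho_p,V$ large enough to include these states. Extend the gain by zero up to $m+1$.

For data in $\mathcal C_m$, we get $|e|\le\varepsilon_m$ on $[m+\delta_m,m+1]$. Since $\mathcal C_m\subset\mathcal C_{m+1}$, Proposition 2.4(ii) gives $|e|\le\varepsilon_m+\eta_{m+1}\le2\varepsilon_m$ during the next correction. During the first correction, $|e|\le|e(0)|+\eta_0$ for data in $\mathcal C_0$. Both assertions follow. ∎

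This yields a universal observer with neither switching nor cut-off on a class that contains all observable linear systems. The solutions may be unbounded.

**Corollary 4.1.** *Given $n$, $k$ and a continuous $\varepsilon>0$, there is one gain for which (1.2) satisfies $|e(t)|\le\varepsilon(t)$ for all large $t$, from all initial data, for every autonomous system with the following properties:*

- *$f$ and $h$ extend holomorphically, with bounded first derivatives, to some strip $\{w\in\mathbb C^n:|\mathrm{Im}\,w|<\sigma\}$;*
- *for some $N$ and $c>0$, $\sum_{j\le N}|h^{(j)}(x)-h^{(j)}(z)|^2\ge c|x-z|^2$ on $\mathbb R^n\times\mathbb R^n$.*

**Proof.** For each integer $l$, take $\sigma=c=1/l$ and $N=l$, and bound the first derivatives, $|f(0)|$, $|h(0)|$ and $|x(0)|$ by $l$. By Montel's theorem, this defines a distinguishable compact family. These families exhaust the class, so Proposition 4.1(ii) applies. ∎

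On a compact invariant set, an immersion condition allows a periodic, hence bounded, gain.

**Proposition 4.2.** *Consider a smooth autonomous system with a compact positively invariant set $X$. Assume that $(h^{(0)},\dots,h^{(N)})$ is an injective immersion of $\mathbb R^n$ for some $N$. For all $\rho,\lambda>0$, there exist a 1-periodic gain and $C>0$ such that*

$$\|(e(t),v(t))\|\le C\exp(-\lambda t)\,\|(e(0),v(0))\|,\qquad t\ge0,$$

*whenever $x(0)\in X$ and $\|(e(0),v(0))\|\le\rho$. If the system is analytic and $L>1$ is given, one can also achieve*

$$|e(t)|\le L\exp(-\lambda t)\,\|(e(0),v(0))\|.$$

**Proof.** Take $\Lambda=X$, $\xi_p=p$ and $\rho_p=V=\rho$. By compactness, A1' holds. Let $\ell$ be a Lipschitz constant of $f$ on a ball containing the $2\rho$-neighborhood of $X$. Use the last assertion of Proposition 2.4 with $\eta\le\exp(-\ell-\lambda)$ and $\delta<1$. Extend the gain by zero to $[0,1]$, and then periodically.

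On $[\delta,1]$ we have $\|(e,v)\|\le\exp(-\lambda)\|(e(0),v(0))\|$. On $[0,\delta]$ the solutions stay in a compact set, so Gronwall's inequality bounds $\|(e,v)\|$ by a constant multiple of its initial value. Iteration proves the first estimate. In the analytic case, choose also $\eta$ and $\delta$ so that $(1+\eta)\exp(\lambda\delta)\le L$, and use Proposition 2.4(ii). ∎

The next example shows that the state $v$ cannot be omitted from Proposition 4.1, even for a single system.

**Example 4.1.** Let

$$\dot x=1,\qquad y=h(x):=\sin\varphi(x),\qquad \varphi(x):=2x+\sqrt{1+x^2}.$$

The derivative $d\varphi/dx$ is strictly increasing, with values in $(1,3)$. The gaps between consecutive zeros of $h$ are therefore strictly decreasing. Thus $h$ is not periodic, the system is observable, and Proposition 4.1(ii) applies to all its solutions.

Put $b(x):=\varphi^{-1}(\varphi(x)+2\pi)$. Then $h(b(x))=h(x)$, $db/dx<1$ and $b(x)-x>2\pi/3$. Consider any observer

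$$\dot z=1+K(t,z,y)\,(y-h(z))$$

with $K$ continuous. On the curve $z=b(x)$ the correction vanishes, so the time derivative of $z-b(x)$ is positive there. Hence $z(0)>b(x(0))$ implies $z(t)-x(t)>2\pi/3$ for as long as the solution exists. No such observer converges globally.

## V. SYSTEMS WITH LINEAR OUTPUT

We finally consider systems of the form

$$\dot x_1=f_1(t,x_1,x_2),\qquad \dot x_2=f_2(t,x_1,x_2),\qquad y=x_1\in\mathbb R^k,\quad 2\le k<n, \tag{5.1}$$

and the Luenberger observer

$$\dot z=f(t,y,z_2)+K(t)(y-z_1),\qquad z=(z_1,z_2)\in\mathbb R^n. \tag{5.2}$$

This is the structure of [5, (2.31a)], now with a gain that is a function of time alone. In the switching version, the right side of (5.2) is multiplied by $\chi(z/r_m)$, and stage $m$ starts from zero.

**Proposition 5.1.** *For systems (5.1), Theorem 3.1, Propositions 3.1 and 4.1, and Corollary 4.1 remain valid with (5.2) in place of (1.2), with $v$ omitted and a smooth matrix $K(t)$ as gain. In particular, one sequence of matrix functions $K_m(t)$, depending only on $n$, $k$ and $\varepsilon$, yields (3.1) for every bounded solution of every observable analytic autonomous system (5.1).*

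**Proof.** The proofs of these results use Proposition 2.4(i),(ii) and the continuous dependence of the error when the gain is zero. The latter also holds for (5.2). It therefore suffices to establish (i) and (ii) for (5.2), under A1 and A2.

For each $p$, consider the *reduced system* with state $\zeta\in\mathbb R^{n-k}$, dynamics $f_2(t,y_p(t),\zeta)$ and output $f_1(t,y_p(t),\zeta)$. Its reference solution is the second component of $x_p$, and we keep the radius $\rho_p$. For small $t$, these systems form a regular family satisfying A2.

They also satisfy A1. Indeed, suppose that a reduced solution $\zeta(\cdot)$ has the same output derivatives at zero as the reference solution. Then $(y_p(t),\zeta(t))$ solves (5.1) up to a term vanishing to infinite order at zero. It thus has the same Taylor series as the exact solution from $(y_p(0),\zeta(0))$. The output of that exact solution has the same derivatives as $y_p$, and A1 for (5.1) gives $(y_p(0),\zeta(0))=\xi_p$.

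Apply Proposition 2.4 to the reduced family with accuracy $\eta$, and take $v(0)=0$. The resulting gain $(\alpha,\beta,\gamma)$ vanishes on some interval $[0,\delta_1]$. The reduced observer is

$$\dot z_2=f_2(t,y,z_2)+\gamma v,\qquad \dot v=-\alpha v+\beta'r,\qquad r:=f_1(t,y,x_2)-f_1(t,y,z_2). \tag{5.3}$$

Let $V_1$ bound $|v|$ over all these solutions.

We first modify $\beta$ so that it is large everywhere. This is where $k\ge2$ is used. On $[\delta_1,\delta]$, replace $\beta$ by

$$c(t):=\beta(t)+A\,(\cos\omega t,\ \sin\omega t,\ 0,\dots,0)',\qquad A:=\max|\beta|+(V_1+1)/\eta.$$

The derivative $\dot r$ is a regular function of $(t,z_2,v)$ that does not involve $\beta$. Hence the substitution

$$\tilde v=v-\frac A\omega\,(\sin\omega t,\ -\cos\omega t,\ 0,\dots,0)\,r$$

turns the modified equations into an $O(1/\omega)$ perturbation of (5.3). Fix $\omega$ so large that $(z_2,v)$ changes by less than $\min\{\eta,1\}$, uniformly in $p$ and the initial data. Then $|v|/|c|<\eta$ on $[\delta_1,\delta]$.

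Write $K=(K_1',K_2')'$ and $w:=y-z_1$, so that $\dot w=r-K_1w$. Let $\Pi:=I-cc'/|c|^2$. For a parameter $\mu>0$, define

$$\begin{aligned}K_1&:=\mu I,&K_2&:=0&&\text{on }[0,\delta_1),\\ K_1&:=\alpha I+\frac{c\,\dot c'}{|c|^2}+\mu\Pi,&K_2&:=\gamma c'&&\text{on }[\delta_1,\delta].\end{aligned}$$

On the first interval, $z_2$ follows (5.3) and $|w(t)|\le|w(0)|+O(1/\mu)$. Moreover, $w(\delta_1)\to0$ uniformly as $\mu\to\infty$.

On the second interval, put $v:=c'w$. Since $c'K_1=\alpha c'+\dot c'$, we have

$$\dot v=-\alpha v+c'r,\qquad K_2w=\gamma v.$$

Thus $(z_2,v)$ solves exactly the modified equations, with $v(\delta_1)\to0$ as $\mu\to\infty$. Furthermore,

$$w=\frac{c\,v}{|c|^2}+\Pi w,\qquad \frac d{dt}(\Pi w)=-(\alpha+\mu)\Pi w+\dot\Pi w+\Pi r.$$

The functions $v$, $r$ and $\dot\Pi$ are bounded independently of large $\mu$. Hence $\Pi w\to0$ uniformly on $[\delta_1,\delta]$, and $|w|\le2\eta$ there for large $\mu$.

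We conclude that (i) and (ii) hold with $5\eta$ in place of $\eta$. Approximating $K$ in $L^1$ by smooth matrices supported in $(0,\delta)$ changes the solutions by an arbitrarily small amount, uniformly. Since $\eta$ is arbitrary, the proof is complete. ∎

**Remark 5.1.** For $k=1$, the results of Sections III and IV apply with the additional state $v$. We do not know whether this state can always be removed when the output is a single state coordinate.

## APPENDIX

**Proof of Fact I.** For one differentiation variable, the operation in (2.5) is the symmetrized Novikov product, and the space it generates is described in [8]. We give a direct proof of the statement needed here, in several variables.

Let $\mathcal B$ be the linear span of the products $FG$ with $F,G\in\mathcal F$. By (2.5), $\partial_i\mathcal B\subset\mathcal F$. The identity

$$2FG\,\partial_iH=F\,\partial_i(GH)+G\,\partial_i(FH)-H\,\partial_i(FG)$$

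then shows that

$$\mathcal B\cdot\partial_iH\subset\mathcal B\qquad\text{for every }H\in\mathcal F. \tag{A.1}$$

Let $P$ be a monomial of weight two with $D$ factors. The orders of differentiation of its factors add up to $D-2$. We prove that $P\in\mathcal B$ by induction on $D$.

If $D=2$, then $P$ is a product of two generators. Let $D>2$. Some factor has positive order, and at least two factors have order zero. We use a second induction, on the smallest positive order $d$ of a factor.

If $d=1$, write $P=P_1\,\partial_ig$, where $g$ is a generator. The monomial $P_1$ has weight two and $D-1$ factors, so $P_1\in\mathcal B$. By (A.1), $P\in\mathcal B$.

If $d\ge2$, write $P=g\,(\partial_i\phi)\,P_1$, where $g$ is a generator and $\phi$ is a derivative of order $d-1$ of a generator. The monomial $\phi P_1$ has weight two and $D-1$ factors, so it belongs to $\mathcal B$. Therefore $g\,\partial_i(\phi P_1)\in\mathcal B$. Now

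$$P=g\,\partial_i(\phi P_1)-g\,\phi\,\partial_iP_1.$$

The last term is a sum of monomials of weight two with $D$ factors. Each contains the factor $\phi$, whose order $d-1$ is positive and smaller than $d$. By the second induction, these monomials belong to $\mathcal B$. Hence $P\in\mathcal B$. ∎
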